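# The Optimal Trade-off Between Reduction Rate and Performance Loss in Submodular Maximization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lattice reduction shrinks a submodular maximization problem by fixing some elements before a solver is called. Mei, Zhang and Lu obtain such reductions by adding noise, and bound the performance loss in terms of the noise scale. We determine the smallest loss that can be guaranteed at each reduction rate. An adaptive perturbation rule fixes exactly $\rho n$ of the $n$ elements with $2\rho n+2$ value queries. For every non-negative submodular function, the reduced lattice retains a fraction $\frac12(1+(1-\rho)^2)-\frac1n$ of the optimum in expectation. No algorithm with subexponentially many queries guarantees a larger constant. With $O(n^2)$ queries, the same constant is attained with high probability. For deterministic algorithms, the optimal loss has order $\sqrt\rho$ instead of $\rho$.

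## 1 INTRODUCTION

Exact solvers for submodular maximization take time exponential in the number of undecided elements, so it is useful to fix many elements in advance. Classical rules do this without loss by inspecting the signs of marginal gains [7, 9]. On *irreducible* functions, such as cut functions, these rules fix nothing.

Mei, Zhang and Lu [1] add uniform noise of scale $t$ before applying the rules. Their main results bound the resulting reduction rate $R$ from below, and bound the performance loss by $ntR$. At the scale needed to certify a given rate, this loss bound can exceed the optimum by a factor of order $n$.

Two other known tools give better guarantees. Let $f\ge0$, and suppose that a fraction $\rho$ of the elements must be fixed. Random deletion retains a fraction $1-\rho$ of the optimum [3]. A lattice around the double greedy solution retains $1/2$ [2]. We know of no earlier guarantee above $\max\{1-\rho,1/2\}$.

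In this paper, we show that the optimal guarantee is
$$\frac{1+(1-\rho)^2}{2},$$
which is strictly larger for every $0<\rho<1$. For example, half of the elements can be fixed while $5/8$ of the optimum survives.

Our contributions are as follows. First, we attain this guarantee in expectation with linearly many queries (Theorem 1), and with high probability with quadratically many (Theorem 2). Both results allow functions of arbitrary sign and account for $f(\emptyset)$ and $f(N)$ with arbitrary weights. Second, we prove a matching lower bound for every rate and every choice of weights (Theorem 4). Uniform noise cannot attain this trade-off at any scale (Proposition 1). Third, we determine the deterministic trade-off up to an absolute constant (Theorems 3 and 5).

We treat maximization only. Minimization, which [1] also considers, is solvable in polynomial time [15], so there every rate is attainable with zero loss.

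Section 2 gives definitions and the existing guarantees. Section 3 presents our algorithms, and Section 4 analyzes them. Section 5 contains the lower bounds. Section 6 discusses related work, and Section 7 concludes.

## 2 REDUCIBILITY

### 2.1 Notations and Definitions

Let $N=\{1,\dots,n\}$, and let $f:2^N\to\mathbb R$ be given by a value oracle. Write $f(i|A)=f(A+i)-f(A)$. Throughout, $f$ is submodular: $f(i|A)\ge f(i|B)$ whenever $A\subseteq B$ and $i\notin B$. Let $X^*$ be a maximizer of $f$.

A *lattice* is an interval $[X,Y]=\{S: X\subseteq S\subseteq Y\}$. The elements of $Y\setminus X$ are *free*, and the others are *fixed*. The *reduction rate* is $1-|Y\setminus X|/n$, and the *performance loss* is
$$L=f(X^*)-\max_{S\in[X,Y]}f(S).$$
A free element $i$ can be *added* ($X\leftarrow X+i$) or *deleted* ($Y\leftarrow Y-i$). Its *endpoint gains* are
$$a_i=f(i|X),\qquad b_i=-f(i|Y-i).$$
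By submodularity, $a_i+b_i\ge0$, and neither gain increases when the lattice shrinks.

Fix a weight $\omega\in(0,1)$. Put $\bar\omega=1-\omega$ and $\nu=(\omega-\bar\omega)^2=1-4\omega\bar\omega$. We measure the loss against
$$\Delta_\omega=f(X^*)-\omega f(\emptyset)-\bar\omega f(N),\qquad \Delta=\Delta_{1/2}.$$
We have $0\le\Delta_\omega\le2\Delta$, and $\Delta\le f(X^*)$ if $f\ge0$. If $\Delta=0$, then $f(S)+f(N\setminus S)\ge 2f(X^*)$ for all $S$, so $f$ is constant. We therefore assume $\Delta>0$.

The polynomial
$$Q(\lambda)=1-2\lambda+\nu\lambda^2=(1-\lambda)^2-4\omega\bar\omega\lambda^2$$
is convex and strictly decreasing on $[0,1]$, with $Q(0)=1$ and $Q(1)<0$.

**Definition 1.** For $\rho\in[0,1]$, let $\Lambda_\omega(\rho)$ be the solution in $[0,1)$ of $Q(\lambda)=(1-\rho)^2$. Explicitly,
$$\Lambda_\omega(\rho)=\frac{\rho(2-\rho)}{1+\sqrt{1-\nu\rho(2-\rho)}},\qquad \Lambda_{1/2}(\rho)=\rho-\frac{\rho^2}{2}.$$

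For $\rho>0$ we have $Q(\rho)<(1-\rho)^2$, and hence $\Lambda_\omega(\rho)<\rho$. Also $\Lambda_\omega'=(1-\rho)/(1-\nu\Lambda_\omega)$, so $\Lambda_\omega$ is strictly increasing and $1$-Lipschitz.

We will use two standard facts.

**Lemma 1.** *Let $O$ maximize $f$ on $[X,Y]$.*

*(a) For disjoint sets $C_j\subseteq O\setminus X$, we have $\sum_j[f(O)-f(O\setminus C_j)]\le f(O)-f(X)$. For disjoint sets $C_j\subseteq Y\setminus O$, we have $\sum_j[f(O)-f(O\cup C_j)]\le f(O)-f(Y)$.*

*(b) For a free element $i$, put $w_i=f(O)-f(O\triangle\{i\})\ge0$. Fixing $i$ in agreement with $O$ preserves the maximum on the lattice, and fixing it against $O$ lowers the maximum by at most $w_i$. Moreover, $w_i\le a_i$ if $i\in O$, and $w_i\le b_i$ otherwise.*

*Proof.* In (a), every term is non-negative, so we may append a set and assume that the $C_j$ partition $O\setminus X$. Remove them from $O$ in turn. By submodularity, the $j$th removal lowers $f$ by at least $f(O)-f(O\setminus C_j)$. Summing gives the first claim, and the second is symmetric. In (b), one of $O$ and $O\triangle\{i\}$ stays in the lattice, and the bounds on $w_i$ follow from submodularity. ∎

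In particular, adding $i$ costs at most $\max\{b_i,0\}$, and deleting $i$ costs at most $\max\{a_i,0\}$.

### 2.2 Algorithms

**Lossless reduction** [7] repeatedly deletes all elements with $a_i<0$ and adds all elements with $b_i<0$. The function is *irreducible* if this fixes nothing.

**Uniform perturbation** [1] applies lossless reduction to $f+r$. Here $r$ is modular, with independent weights uniform on $[-t,t]$. For irreducible $f$, put
$$D=\sum_{i\in N}\big(f(i|\emptyset)-f(i|N-i)\big).$$
Theorems 1 and 2 of [1] give, for the reduction rate $R$,
$$\mathbb E R\ge1-\frac{D}{2tn},\qquad L\le ntR. \tag{1}$$
The first bound is stated there with a curvature estimate in place of $D$. Theorem 4 of [1] gives $L\le t\sqrt{2N_r(n+\log(1/\delta))}$ with probability at least $1-\delta$, where $N_r$ counts the wrongly fixed elements.

**Random fixing** deletes $\rho n$ random elements if $f(\emptyset)\ge f(N)$, and adds them otherwise. The sampling lemma of [3] gives $\mathbb EL\le\rho\Delta_\omega$.

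**Double greedy** [2] fixes every element. Its refined analysis ([4, 5]; see [6, Eq. (1)]) gives
$$\mathbb EL\le\frac{\Delta_\omega}{1+2\sqrt{\omega\bar\omega}}=\Lambda_\omega(1)\Delta_\omega.$$

The gap between (1) and our bounds cannot be closed by a better analysis of uniform perturbation.

**Proposition 1.** *There are non-negative irreducible submodular functions on $n$ elements such that, for every $t$, uniform perturbation either always has $R\le2/\sqrt n$ or has $\mathbb EL\ge(3/4-o(1))\Delta$.*

*Proof.* Let $\ell=\lfloor\sqrt n\rfloor$ and $\gamma=\ell^{-1/2}$. Split $N$ into $\ell$ pairs $(u_j,v_j)$ and a remainder $C$. Define
$$f(S)=\tfrac1\ell\,|\{j:u_j\in S,\ v_j\notin S\}|+\gamma\,\mathbf 1[\emptyset\ne S\cap C\ne C].$$
This is a directed cut function plus a hyperedge cut function. It is submodular and irreducible, and $\Delta=1+\gamma$.

Until an element of $C$ is fixed, all endpoint gains in $C$ equal $\gamma$. Hence no element of $C$ is fixed when $t\le\gamma$.

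If $t>\gamma$, the first round deletes $u_j$ when $r(u_j)<-1/\ell$ and adds $v_j$ when $r(v_j)>1/\ell$. These events are independent, and each has probability at least $(1-\gamma)/2$. Either one destroys the contribution of pair $j$. Thus $\mathbb EL\ge1-(1+\gamma)^2/4$. ∎

## 3 ADAPTIVE PERTURBATION REDUCTION

Our rule mixes the double greedy coin with a coin that ignores $f$. For $\lambda\in[0,\Lambda_\omega(1)]$, the mixing weights are
$$\kappa=\frac{Q(\lambda)}{1-\nu\lambda},\qquad \mu=\frac{(1-\nu)\lambda}{1-\nu\lambda}.$$
They are non-negative and satisfy
$$\kappa+\mu=1-\lambda,\qquad \lambda\omega\bar\omega\kappa=\mu Q(\lambda)/4. \tag{2}$$

**Algorithm 1 (Adaptive Perturbation-Reduction).** The input is $f$, $\omega$, a set $U\subseteq N$ of eligible elements, and an integer $1\le k\le|U|$.

1. Put $m=|U|-k$. For $m\le s\le|U|$, let $q_s=\frac{m(m-1)}{s(s-1)}$ if $m\ge2$, and $q_s=0$ if $m\le1$. Define $\lambda_s\in[0,1)$ by $Q(\lambda_s)=q_s$.
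2. Start from $[X,Y]=[\emptyset,N]$. For $s=|U|,\dots,m+1$, choose $i$ uniformly among the $s$ free elements of $U$, and fix it as follows.
   - *Safe step.* If $b_i\le0$, add $i$. Otherwise, if $a_i\le0$, delete $i$.
   - *Perturbed step.* If $a_i,b_i>0$, take $\lambda=\lambda_{s-1}$. Add $i$ with probability
   $$p=\frac{1}{1-\lambda}\Big(\kappa\bar\omega+\mu\,\frac{a_i}{a_i+b_i}\Big),$$
   and delete it otherwise.
3. Return $[X,Y]$.

For $\omega=1/2$ and $\lambda>0$, a perturbed step is equivalent to testing the sign of $\frac12(f(i|X)+f(i|Y-i))+r$, where $r$ is uniform on $[-t,t]$ and $t=(a_i+b_i)(1-\lambda)/(2\lambda)$. The noise scale thus depends on both the element and the time.

For the probabilistic and deterministic bounds, we first replace $f$ by a function whose eligible elements have small $a_i+b_i$.

**Algorithm 2 (Averaging).** The input is $f$ and positive integers $K,h$ with $Kh\le n$.

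1. Put $U=N$.
2. For $j=1,\dots,K$, start from $[S_j,T_j]=[\emptyset,N]$ and repeat the following $h$ times. Choose $i\in U$ maximizing $a_i+b_i$ on $[S_j,T_j]$. Add it to $S_j$ if $a_i\ge b_i$, and delete it from $T_j$ otherwise. Remove $i$ from $U$.
3. Return $U$ and the function $g(S)=\frac1K\sum_{j=1}^K f\big((S\cup S_j)\cap T_j\big)$.

## 4 THEORETICAL ANALYSIS

### 4.1 Reducibility Gain

**Proposition 2.** *Algorithm 1 always has reduction rate $k/n$ and uses at most $2k+2$ queries. Algorithm 2 leaves $n-Kh$ eligible elements and uses $O(n^2)$ queries.*

*Proof.* Algorithm 1 fixes one element per step. It maintains $f(X)$ and $f(Y)$, so a step needs only $f(X+i)$ and $f(Y-i)$. Algorithm 2 has $Kh\le n$ steps, each using $O(n)$ queries. ∎

In the rest of this section, $1\le k\le n$ and $\rho=k/n$.

### 4.2 Performance Loss

Let $\mathbb E_s$ denote expectation conditional on the history before step $s$ of Algorithm 1. The following lemma gives both the expected and the probabilistic bound.

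**Lemma 2.** *There are random variables $Z_s$, each determined by the end of step $s$, such that every run of Algorithm 1 satisfies*
$$L\le\lambda_{|U|}\Delta_\omega+\sum_s(Z_s-\mathbb E_sZ_s),\qquad \sum_s|Z_s|\le\Delta_\omega.$$
*Moreover, $|Z_s|\le a_i+b_i$ for the element $i$ chosen at step $s$.*

*Proof.* Let $[X_s,Y_s]$ be the lattice when $s$ eligible elements are free. Put
$$V_s=\max_{[X_s,Y_s]}f,\qquad G_s=\omega f(X_s)+\bar\omega f(Y_s),\qquad \Gamma_s=V_s-G_s\ge0.$$
Consider step $s$, and write $\lambda=\lambda_{s-1}$. A safe step preserves $V$ and does not lower $G$. In that case set $Z_s=0$. In a perturbed step, set
$$Z_s=(1-\lambda)(V_s-V_{s-1})-\lambda(G_{s-1}-G_s).$$
Both differences lie in $[0,\max\{a_i,b_i\}]$, and their sum is $\Gamma_s-\Gamma_{s-1}$. Since $\Gamma_{|U|}=\Delta_\omega$, both claims about $|Z_s|$ follow.

*The gain of a perturbed step.* Condition on the history and on $i$. Write $a=a_i$, $b=b_i$ and $\pi=a/(a+b)$. By (2),
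$$(1-\lambda)p=\kappa\bar\omega+\mu\pi,\qquad (1-\lambda)(1-p)=\kappa\omega+\mu(1-\pi). \tag{3}$$
The expected increase of $G$ is $\omega pa+\bar\omega(1-p)b$. We claim that
$$\lambda\big(\omega pa+\bar\omega(1-p)b\big)\ge\mu\,\frac{ab}{a+b}. \tag{4}$$
Multiply the difference of the two sides by $(1-\lambda)/(a+b)$. By (2) and (3), the result is
$$\begin{aligned}
&\lambda\omega\bar\omega\kappa+\lambda\mu\big(\omega\pi^2+\bar\omega(1-\pi)^2\big)-(1-\lambda)\mu\pi(1-\pi)\\
&\quad=\mu\Big[\pi^2-(1-\lambda+2\lambda\bar\omega)\pi+\lambda\bar\omega+\frac{Q(\lambda)}4\Big]\\
&\quad=\mu\Big(\pi-\frac{1-\lambda}2-\lambda\bar\omega\Big)^2\ \ge\ 0.
\end{aligned}$$

*The loss of a perturbed step.* Choose a maximizer $O$ on $[X_s,Y_s]$ before $i$ is drawn, and define $w_i$ as in Lemma 1. If $i\in O$, then Lemma 1(b) and (3) bound the expectation of $(1-\lambda)(V_s-V_{s-1})$ by
$$(1-\lambda)(1-p)w_i=\kappa\omega w_i+\mu(1-\pi)w_i\le\kappa\omega w_i+\mu\,\frac{ab}{a+b}.$$
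If $i\notin O$, the corresponding bound is $(1-\lambda)pw_i\le\kappa\bar\omega w_i+\mu ab/(a+b)$.

Subtracting (4), we find that $\mathbb E_s[Z_s\mid i]$ is at most $\kappa\omega w_i$ for $i\in O$, and at most $\kappa\bar\omega w_i$ for $i\notin O$. The same holds for safe steps, because $w_i\ge0$. Now average over $i$, include the non-negative terms of the ineligible elements, and apply Lemma 1(a):
$$\mathbb E_sZ_s\le\frac\kappa s\Big(\omega\sum_{i\in O\setminus X_s}w_i+\bar\omega\sum_{i\in Y_s\setminus O}w_i\Big)\le\frac\kappa s\,\Gamma_s. \tag{5}$$

*The schedule.* By construction, $Q(\lambda_s)=(1-2/s)Q(\lambda)$. By convexity,
$$Q(\lambda_s)\ge Q(\lambda)-2(1-\nu\lambda)(\lambda_s-\lambda).$$
Together these give $\lambda_s-\lambda\ge\kappa/s$. Define the potential $\Phi_s=V_s-\lambda_s\Gamma_s$. Using (5),
$$\Phi_{s-1}-\Phi_s\ge-Z_s+(\lambda_s-\lambda)\Gamma_s\ge-(Z_s-\mathbb E_sZ_s).$$
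Sum over the steps, and use $V_m\ge\Phi_m$ and $\Phi_{|U|}=f(X^*)-\lambda_{|U|}\Delta_\omega$. ∎

We have $\lambda_{|U|}=\Lambda_\omega(1-\sqrt{q_{|U|}})$ and $\sqrt{q_{|U|}}\ge(m-1)/|U|$. Since $\Lambda_\omega$ is increasing and $1$-Lipschitz,
$$\lambda_{|U|}\le\Lambda_\omega(k/|U|)+1/|U|. \tag{6}$$

**Theorem 1.** *For every submodular $f$ and every $\omega\in(0,1)$, Algorithm 1 with $U=N$ uses at most $2k+2$ queries and returns a lattice of reduction rate exactly $\rho$ with*
$$\mathbb EL\le\lambda_n\Delta_\omega\le\Big(\Lambda_\omega(\rho)+\frac1n\Big)\Delta_\omega.$$
*In particular, if $f\ge0$ and $\omega=1/2$, then*
$$\mathbb E\max_{S\in[X,Y]}f(S)\ge\Big(\frac{1+(1-\rho)^2}{2}-\frac1n\Big)f(X^*).$$

*Proof.* Take expectations in Lemma 2, and apply (6) and Proposition 2. ∎

**Remark 1.** To certify an expected rate $\rho<1$ from (1), one needs $t\ge D/(2n(1-\rho))$. The bound on the expected loss is then at least $\frac{\rho}{1-\rho}\cdot\frac D2$. For irreducible $f$,
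$$2\Delta\le\sum_{i\in X^*}f(i|\emptyset)-\sum_{i\notin X^*}f(i|N-i)\le D.$$
For $\omega=1/2$, our coefficient is $\lambda_n=\frac{k(2n-k-1)}{2n(n-1)}\le\rho$. So the guarantee of Theorem 1 is strictly stronger than (1) for every non-constant irreducible function. For $f(S)=\mathbf 1[\emptyset\ne S\ne N]$, it is stronger by a factor of at least $n$. This compares guarantees; uniform noise may still lose less on a particular instance.

**Remark 2.** For $0<\rho<1$, we have $\Lambda_\omega(\rho)<\min\{\rho,\Lambda_\omega(1)\}$. For large $n$, Theorem 1 therefore also improves the bounds for random fixing and double greedy, at every weight.

To control individual runs, we use Algorithm 2.

**Lemma 3.** *The function $g$ returned by Algorithm 2 is submodular and has the following properties.*

*(a) $g(\emptyset)\ge f(\emptyset)$, $g(N)\ge f(N)$, and $f(X^*)-2\Delta/K\le\max g\le f(X^*)$.*

*(b) $g(i|\emptyset)-g(i|N-i)\le4\Delta/h$ for every $i\in U$.*

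*(c) If $[X,Y]$ fixes only elements of $U$, then $\max_{[X,Y]}f\ge\max_{[X,Y]}g$.*

*Proof.* The map $S\mapsto(S\cup S_j)\cap T_j$ preserves unions and intersections, so $g$ is submodular. The map changes only elements outside $U$, which proves (c).

Each step raises one of $f(S_j)$ and $f(T_j)$ by $\max\{a_i,b_i\}\ge(a_i+b_i)/2\ge0$. This gives the endpoint bounds in (a). The total rise in round $j$ is at most $2\Delta$. An element of the final $U$ was a candidate in all $h$ steps of that round, and its gains never increased. Its gains on the final $[S_j,T_j]$ therefore satisfy $h(a_i+b_i)/2\le2\Delta$. Averaging over $j$ proves (b).

Clearly $\max g\le f(X^*)$. By submodularity,
$$f(X^*)-f\big((X^*\cup S_j)\cap T_j\big)\le[f(X^*)-f(X^*\cup S_j)]+[f(X^*)-f(X^*\cap T_j)].$$
The sets $S_j$ are disjoint, and so are the sets $N\setminus T_j$. By Lemma 1(a), the right sides sum to at most $2\Delta$. Hence $g(X^*)\ge f(X^*)-2\Delta/K$. ∎

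**Theorem 2.** *Let $\omega\in(0,1)$, $0<\varepsilon\le1/2$ and $n\ge2/\varepsilon^2$. With $O(n^2)$ queries, one can find a lattice of reduction rate exactly $\rho$ such that, with probability at least $1-e^{-\varepsilon^4n/16}$,*
$$L\le\Lambda_\omega(\rho)\Delta_\omega+8\varepsilon\Delta.$$

*Proof.* First suppose $\rho\le1-\varepsilon$. Run Algorithm 2 with $K=\lceil1/\varepsilon\rceil$ and $h=\lfloor\varepsilon^2n/2\rfloor$. Then $Kh\le\varepsilon n$ and $h\ge\varepsilon^2n/4$. Run Algorithm 1 on $g$ and $U$. A query to $g$ costs $K$ queries to $f$, so the total is $O(n^2)$.

We have $k/|U|\le\rho+\varepsilon$ and $1/|U|\le\varepsilon/2$, so (6) gives $\lambda_{|U|}\le\Lambda_\omega(\rho)+3\varepsilon/2$. By Lemma 3(a), the quantity $\Delta_\omega$ for $g$ is at most that for $f$. Apply Lemma 2 to $g$, and put $M=\sum_s(Z_s-\mathbb E_sZ_s)$. Lemma 3(a) and (c) then give
$$L\le\frac{2\Delta}K+\lambda_{|U|}\Delta_\omega+M\le\Lambda_\omega(\rho)\Delta_\omega+5\varepsilon\Delta+M.$$

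Put $\tau=4\Delta/h$ and $\theta=\varepsilon/\tau$. Lemmas 2 and 3(b) give $|Z_s|\le\tau$ and $\sum_sZ_s^2\le2\tau\Delta$. Since $e^{x-x^2}\le1+x$ for $|x|\le1/2$,
$$\mathbb E_s\exp(\theta Z_s-\theta^2Z_s^2)\le\exp(\theta\,\mathbb E_sZ_s).$$
Iterating, $\mathbb E\exp(\theta M-\theta^2\sum_sZ_s^2)\le1$, and so $\mathbb Ee^{\theta M}\le e^{2\theta\varepsilon\Delta}$. By Markov's inequality,
$$\Pr[M>3\varepsilon\Delta]\le e^{-\theta\varepsilon\Delta}=e^{-\varepsilon^2h/4}\le e^{-\varepsilon^4n/16}.$$

Now suppose $\rho>1-\varepsilon$. Make $n$ independent runs of Algorithm 1 that fix all elements, and return any lattice of rate $\rho$ containing the best resulting set. Each run has expected loss at most $\Lambda_\omega(1)\Delta_\omega$. By Markov's inequality, its loss exceeds $(\Lambda_\omega(1)+\varepsilon)\Delta_\omega$ with probability at most $1/(1+\varepsilon)$. All runs do so with probability at most $e^{-\varepsilon n/2}$. Finally, $\Lambda_\omega(1)\le\Lambda_\omega(\rho)+\varepsilon$ and $\Delta_\omega\le2\Delta$. ∎

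**Theorem 3.** *A deterministic algorithm with $O(n^2)$ queries finds a lattice of reduction rate exactly $\rho$ with $L\le6\sqrt\rho\,\Delta$.*

*Proof.* If $\rho\ge1/36$, return any lattice of rate $\rho$ containing the better of $\emptyset$ and $N$. Its loss is at most $\Delta$.

Otherwise, put $K=\lfloor\sqrt{1/\rho-1}\rfloor$ and $h=Kk$. Then $K\ge\rho^{-1/2}-2\ge\frac23\rho^{-1/2}$ and $Kh\le n-k$. Run Algorithm 2, and fix any $k$ elements of $U$ in turn. Add an element if $a_i\ge b_i$ for $g$, and delete it otherwise. By Lemmas 1(b) and 3(b), each step lowers the maximum of $g$ by at most $2\Delta/h$. Hence
$$L\le\frac{2\Delta}K+\frac{2k\Delta}h=\frac{4\Delta}K\le6\sqrt\rho\,\Delta. \qquad ∎$$

## 5 LOWER BOUNDS

We use the hidden partition method of [3, 13] in the following form.

Let $J\subset N$ be such that $|N\setminus J|$ is even and positive. Split $N\setminus J$ into equal halves $A$ and $B$. For a set $S$, let $x,y,z$ be the fractions of $A,B,J$ that it contains, with $z=0$ if $J=\emptyset$. For $0<\eta<1/2$, put
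$$u=\frac{x+y}2,\qquad d=\frac{x-y}2,\qquad \tilde d=\operatorname{sgn}(d)\max\{|d|-\eta,0\}.$$
Call $S$ *balanced* if $|d|\le\eta$.

**Lemma 4.** *Let $H(x,y,z)$ be a polynomial that is symmetric in $x,y$ and has all second partial derivatives non-positive on $[0,1]^3$. Then*
$$f_A(S)=H(u+\tilde d,\,u-\tilde d,\,z)$$
*is submodular. On balanced sets it equals $H(u,u,z)$, which does not depend on the partition. For a uniformly random partition, any fixed set is unbalanced with probability at most $2e^{-\eta^2|N\setminus J|}$.*

*Proof.* The map $T(x,y)=(u+\tilde d,u-\tilde d)$ has three affine pieces: $(u,u)$, $(x-\eta,y+\eta)$ and $(x+\eta,y-\eta)$. It is continuous, preserves the coordinatewise order, and maps $[0,1]^2$ into itself.

On each piece, the gradient of $H(T(x,y),z)$ equals $(\nabla H)(T(x,y),z)$. On the first piece this uses $\partial_xH=\partial_yH$ on the diagonal. The gradient is therefore continuous and coordinatewise non-increasing. Marginal gains are integrals of its coordinates, so $f_A$ is submodular.

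For the last claim we use Hoeffding's inequality for sampling without replacement [14]: a sum of $j$ draws from a $\{0,1\}$-valued population deviates from its mean by more than $v$ with probability at most $2e^{-2v^2/j}$. Apply it to $|S\cap A|$, with $j=|N\setminus J|/2$ and $v=\eta j$. ∎

**Theorem 4.** *Fix $\omega\in(0,1)$, $\rho\in(0,1]$ and $0<\varepsilon<\Lambda_\omega(\rho)$. There is $c>0$ such that the following holds for all large even $n$. Suppose a randomized algorithm makes at most $e^{cn}$ queries and always returns a lattice of reduction rate at least $\rho$. Then, on some non-constant non-negative submodular function,*
$$\Pr\big[L\ge(\Lambda_\omega(\rho)-\varepsilon)\Delta_\omega\big]\ge1-e^{-cn}.$$

*Proof.* Write $\lambda=\Lambda_\omega(\rho)$, and set
$$c_0=\frac{1+\lambda(\bar\omega-\omega)}2,\qquad c_1=1-c_0,\qquad C=\omega c_0+\bar\omega c_1=\frac{1-\nu\lambda}2.$$
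All three numbers are positive. Apply Lemma 4 with $J=\emptyset$, $\eta=\varepsilon C/2$ and
$$H=1-c_0(1-x)(1-y)-c_1xy.$$
Then $0\le f_A\le1$, $f_A(\emptyset)=1-c_0$ and $f_A(N)=1-c_1$. Hence $\Delta_\omega\le C$. Moreover,
$$f_A(S)=\varphi(u)+\tilde d^{\,2},\qquad \varphi(u)=1-c_0(1-u)^2-c_1u^2\le1-c_0c_1.$$
In particular, $f_A(A)=3/4+(1/2-\eta)^2\ge1-\eta$.

Fix the random bits of the algorithm and run it on $\varphi(|S|/n)$. Let $[X,Y]$ be its output, and put $W=Y\setminus X$. Now draw the partition, and take $c=\eta^2/3$. With probability at least
$$1-2(e^{cn}+2)e^{-\eta^2n}\ge1-e^{-cn},$$
all queried sets, $X$ and $W$ are balanced. In that event, the run on $f_A$ is identical and also returns $[X,Y]$.

The function $d(S)=(|S\cap A|-|S\cap B|)/n$ is modular. Every $S\in[X,Y]$ therefore satisfies
$$|d(S)|\le|d(X)|+\frac{\max\{|W\cap A|,|W\cap B|\}}n\le\eta+\frac{1-\rho+\eta}2.$$
It follows that $f_A(S)\le1-c_0c_1+(1-\rho)^2/4+\eta$. Using $4c_0c_1=1-\nu\lambda^2$ and $(1-\rho)^2=Q(\lambda)$, we obtain
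$$L\ge\frac{1-\nu\lambda^2-Q(\lambda)}4-2\eta=(\lambda-\varepsilon)C\ge(\lambda-\varepsilon)\Delta_\omega.$$
Averaging over the random bits shows that some fixed partition has the claimed property. ∎

For $\omega=1/2$, subtracting $1/2$ from $f_A$ leaves a non-negative function that vanishes at $\emptyset$ and $N$, so that $\Delta=f(X^*)$. Thus the ratio $\frac12(1+(1-\rho)^2)$ is optimal as well.

The square root in Theorem 3 is also necessary.

**Theorem 5.** *Fix $\rho\in(0,1]$. There is $c>0$ such that the following holds for all large $n$. Every deterministic algorithm that makes at most $e^{cn}$ queries and returns a lattice of reduction rate at least $\rho$ has $L\ge\sqrt\rho\,\Delta/75$ on some non-constant submodular function.*

The proof is in the Appendix. By fixing the random bits, the theorem also applies to any loss bound that must hold on every run of a randomized algorithm.

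## 6 RELATED WORK

Lossless lattice reduction was developed by Goldengorin [7] for maximization and by Iyer et al. [8] for minimization. It was extended to quasi-submodular functions in [9]. The notions of reduction rate and performance loss, and the idea of perturbing the sign tests, come from [1].

Algorithm 1 builds on the double greedy algorithm of Buchbinder et al. [2]. The coin $a/(a+b)$ is theirs, as is the idea of charging lost optimal value to gains at the endpoints. Unequal endpoint weights appear in [4, 5, 6]. For $k=n$, Theorem 1 recovers these known bounds. The new ingredients for $k<n$ are the mixed coin, the charge (5) and the schedule $\lambda_s$.

For $\omega=1/2$, the function in Theorem 4 is the hard instance of Feige et al. [3], up to an affine change of values. Lemma 4 is an explicit case of Vondrák's symmetry gap method [13].

Repeated greedy runs on disjoint sets were used by Gupta et al. [12]. Algorithm 2 adapts the averaging over such runs used by Feldman and Kuhnle [11] and by Kuhnle [10]. The latter work prunes the ground set under cardinality and knapsack constraints. Under a cardinality constraint, it keeps a core proportional to the budget and retains a fraction $1/2-\varepsilon$ of the optimum. Our problem is unconstrained, and the fraction of fixed elements is prescribed.

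## 7 CONCLUSIONS

With subexponentially many queries, the optimal worst-case loss at reduction rate $\rho$ is asymptotically $\Lambda_\omega(\rho)\Delta_\omega$. Adaptive perturbation attains it in expectation with two queries per fixed element, and with high probability after an averaging step. The optimal deterministic loss is $\Theta(\sqrt\rho)\Delta$.

We have not determined the exact deterministic curve. We also do not know whether a single algorithm attains the randomized bound for all weights $\omega$ at once when $\rho<1$.

## References

[1] J. Mei, H. Zhang, B.-L. Lu. On the reducibility of submodular functions. AISTATS, 2016. arXiv:1601.00393.

[2] N. Buchbinder, M. Feldman, J. Naor, R. Schwartz. A tight linear time (1/2)-approximation for unconstrained submodular maximization. *SIAM J. Comput.* 44:1384–1402, 2015.

[3] U. Feige, V. Mirrokni, J. Vondrák. Maximizing non-monotone submodular functions. *SIAM J. Comput.* 40:1133–1153, 2011.

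[4] L. Mualem, M. Feldman. Using partial monotonicity in submodular maximization. arXiv:2202.03051, 2022.

[5] B. Qi. On maximizing sums of non-monotone submodular and linear functions. arXiv:2205.15874, 2022.

[6] N. Buchbinder, M. Feldman. Constrained submodular maximization via new bounds for DR-submodular functions. arXiv:2311.01129, 2023.

[7] B. Goldengorin. Maximization of submodular functions: Theory and enumeration algorithms. *European J. Oper. Res.* 198, 2009.

[8] R. Iyer, S. Jegelka, J. Bilmes. Fast semidifferential-based submodular function optimization. ICML, 2013.

[9] J. Mei, K. Zhao, B.-L. Lu. On unconstrained quasi-submodular function optimization. AAAI, 2015.

[10] A. Kuhnle. Submodular ground-set pruning: Monotone tightness and a non-monotone separation. arXiv:2605.04428, 2026.

[11] M. Feldman, A. Kuhnle. Bicriteria submodular maximization. arXiv:2507.10248, 2025.

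[12] A. Gupta, A. Roth, G. Schoenebeck, K. Talwar. Constrained non-monotone submodular maximization: Offline and secretary algorithms. WINE, 2010.

[13] J. Vondrák. Symmetry and approximability of submodular maximization problems. *SIAM J. Comput.* 42, 2013.

[14] W. Hoeffding. Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* 58, 1963.

[15] J. B. Orlin. A faster strongly polynomial time algorithm for submodular function minimization. *Math. Program.* 118, 2009.

## Appendix: Proof of Theorem 5

Let $\ell=\lceil10/\sqrt\rho\rceil$, so that $10\le\ell\le11/\sqrt\rho$. Run the algorithm on
$$f_0(S)=\varphi(|S|/n),\qquad \varphi(\theta)=2\theta(1-\theta)+1-\theta^\ell-(1-\theta)^\ell.$$
This function is submodular because $\varphi$ is concave. Let $[X,Y]$ be the output.

Complementing all sets preserves $f_0$, submodularity and $\Delta$. We may therefore assume $|N\setminus Y|\ge\rho n/2$. Choose $J\subseteq N\setminus Y$ with $n-|J|$ even and $n/\ell^2-2\le|J|\le n/\ell^2$. Put $\sigma=|J|/n$. We construct a function that agrees with all the answers but whose optimum needs elements of $J$.

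**The function.** Write
$$\theta=(1-\sigma)\frac{x+y}2+\sigma z,\quad \alpha_x=(1-\sigma)(1-x),\quad \alpha_y=(1-\sigma)(1-y),\quad \beta=\sigma(1-z),$$
and let $\psi(\alpha,\beta)=(\alpha+\beta)^\ell-\alpha^\ell$. Define $H=H_1+H_2$, where
$$\begin{aligned}
H_1&=2\theta(1-\theta)+\tfrac12(1-\sigma)^2(x-y)^2,\\
H_2&=1-\theta^\ell-\Big(\frac{\alpha_x+\alpha_y}2\Big)^\ell-\frac{\psi(\alpha_x,\beta)+\psi(\alpha_y,\beta)}2.
\end{aligned}$$
We have $\partial_x^2H_1=\partial_y^2H_1=0$, and the other second derivatives of $H_1$ are non-positive. Each term subtracted in $H_2$ is a polynomial with non-negative coefficients, either in $x,y,z$ or in $1-x,1-y,1-z$. So Lemma 4 applies.

On the diagonal $x=y$, we have $\alpha_x+\beta=1-\theta$, and hence $H=\varphi(\theta)$. Thus $f_A=f_0$ on balanced sets. Since $H\le2$ and $f_A(\emptyset)=f_A(N)=0$, we have $\Delta\le2$.

**The value on the lattice.** Every set in $[X,Y]$ has $z=0$, so it suffices to bound $H(x,y,0)$ on $[0,1]^2$. By symmetry, assume $x\ge y$. Then
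$$H_1\le\tfrac12+\tfrac12(1-y)^2\le1-\frac y2.$$
By the binomial theorem and Bernoulli's inequality,
$$\psi(\alpha_y,\sigma)\ge\ell\sigma\alpha_y^{\ell-1}\ge\ell\sigma\big(1-\ell(\sigma+y)\big)\ge\ell\sigma-\sigma-y.$$
The last step uses $\ell^2\sigma\le1$. Since $H_2\le1-\psi(\alpha_y,\sigma)/2$, we obtain
$$H(x,y,0)\le2-\frac{\ell\sigma}2+\frac\sigma2. \tag{7}$$

**The value outside the lattice.** Direct substitution gives
$$H(1,0,1)=2-\sigma-\Big(\frac{1+\sigma}2\Big)^\ell-\Big(\frac{1-\sigma}2\Big)^\ell.$$
This exceeds the right side of (7) by at least
$$\frac{(\ell-3)\sigma}2-2^{1-\ell}e^{1/\ell}.$$
As $n\to\infty$, we have $\sigma\to\ell^{-2}$. Since $\ell\ge10$, the limit of this gap is at least $0.35/\ell-0.03/\ell=0.32/\ell$.

Now $f_A(A\cup J)=H(1-\eta,\eta,1)$, and $H$ has a Lipschitz constant depending only on $\ell$. We can therefore choose $\eta>0$, depending only on $\rho$, such that for all large $n$ and every partition,
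$$f_A(A\cup J)-\max_{[X,Y]}f_A\ge\frac{0.3}\ell\ge\frac{0.15\,\Delta}\ell\ge\frac{\sqrt\rho\,\Delta}{75}.$$

**Consistency.** Take $c=\eta^2/2$. Since $|N\setminus J|\ge0.99n$, Lemma 4 and a union bound give a partition for which all queried sets are balanced. On the corresponding $f_A$, the algorithm receives the same answers as on $f_0$, and so returns $[X,Y]$. ∎
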